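# Federated Invariant Classification with the Fewest Inner Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Invariant classification is a standard instance of conditional stochastic optimization. Each labelled example is seen only through $m$ noisy views, and the classifier is tested on clean features. Existing federated guarantees contain a bias term $\sigma^2/m$, so they require $m$ to grow quadratically with the noise, however many workers take part.

This paper determines, up to a constant factor, how many views are needed. Let $\lambda$ be the ratio of noise to margin, let $M$ be the total number of examples on all workers, and let $L=\log(1/\varepsilon)$. For separable data and $M$ above a polynomial threshold, test error $\varepsilon$ needs

$$m=\Theta\Big(\sqrt\lambda\,L+\frac{\lambda^2L^4}{\log^3M}\Big).$$

We also find the optimal $m$ when a small fraction of the examples violates the margin. The upper bound is attained by a polynomial-time federated algorithm that assumes only two moments of the noise. The lower bound holds for every learner, already in the plane. For the squared hinge loss under interpolation, the same method lowers the bias term from $1/m$ to $1/(m\min\{m,\log M\}^3)$, which is optimal for the objective value.

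## 1 Introduction

Conditional stochastic optimization (CSO) covers invariant learning, meta-learning and instrumental variable regression [1, 2]. Wu et al. [3] introduced its federated version and the algorithms FCSG, FCSG-M and Acc-FCSG-M. Their first application is, up to a regularizer,

$$\min_x\;F(x):=\frac1N\sum_{n=1}^N\mathbb E_{\xi^n=(a,b)}\,f\big(b\,\langle x,\mathbb E[\eta^n\mid\xi^n]\rangle\big).\tag{1}$$

Here $a\in\mathbb R^d$ is a clean feature, $b=\pm1$ is its label, $\eta$ is a noisy view with conditional mean $a$, and $f$ is the logistic loss. In their experiment the labels come from a halfspace, and performance is measured by test accuracy.

All three algorithms replace the inner expectation by an average of $m$ views. Each convergence bound in [3] then has one term, of order $\sigma^2/m$, that does not decrease with more workers or more iterations. The experiment likewise finds that stronger noise calls for a larger $m$. When views are repeated measurements, $m$ is a hard limit that the learner cannot raise. This leads to the following question:

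*How many views per example does accurate classification need, and can additional workers make up for missing views?*

We answer both parts. Workers can replace views, at a rate cubic in the logarithm of the total number of examples. The exchange stops when $m$ reaches the square root of the noise-to-margin ratio. Our contributions are as follows.

1. We propose the Federated Chebyshev Perceptron (FCP). It allows arbitrary heterogeneity and unknown, example-dependent noise. Its number of communication rounds is independent of the target error (Theorem 4.1).
2. We prove a matching lower bound for all learners (Theorem 4.2). Together these results give the optimal inner batch size, which has three regimes (Corollary 4.3).
3. We find the optimal objective error for (1) with the squared hinge loss under interpolation (Theorem 4.5).
4. We show that the plug-in logistic objective does need quadratically many views (Proposition 5.1). With enough workers, FCP needs only the fourth root of that number.

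## 2 Related Work

### 2.1 Conditional Stochastic Optimization

Hu et al. [1, 2] formulated (1) on one machine and analyzed the plug-in estimator. Multilevel Monte Carlo [4, 5] lowers the average number of inner samples, but its top level still uses a large batch. He and Kasiviswanathan [6] reduce the bias to $O(m^{-j})$ by extrapolation, given $2j$ noise moments and enough derivatives. None of these works determines the best test error under a hard limit on $m$.

### 2.2 Learning from Repeated Noisy Observations

The closest model is that of Cesa-Bianchi, Shalev-Shwartz and Shamir [7], who learn from noisy copies of each example. They use a random, unbounded number of copies, and show that one copy is insufficient in general. We borrow their device of estimating Taylor terms by products of independent copies.

The closest rates concern $M$ coins that are each tossed $m$ times. The distribution of their biases can be learned to Wasserstein distance $\Theta(1/m)$ for large $M$ [8], and to $\Theta(1/\sqrt{m\log M})$ in a range of smaller $M$ [9]. One might expect smaller margins to be invisible. We show that separability improves this resolution by a further factor of $\min\{m,\log M\}$, without a parametric noise model.

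Several of our tools are known:

- Chebyshev polynomials give a square-root dependence on the margin in Klivans and Servedio [10].
- Polynomial estimation around a pilot value appears in local moment matching [11].
- Perceptron steps along averaged examples appear in [12].
- Lower bounds that combine duality with complex analysis appear in [13].

## 3 Preliminary

Worker $n\in[N]$ draws $T$ independent examples $\xi=(a,b)$ from its own distribution, and we set $M=NT$. For each example it observes $b$ and $m$ conditionally i.i.d. views with $\mathbb E[\eta\mid\xi]=a$. It never observes $a$.

Probabilities over $\xi$ refer to the uniform mixture of the workers' distributions. The test error of a classifier $h$ is $\operatorname{err}(h)=\mathbb P(h(a)\ne b)$. For a vector $x$ we write $\operatorname{err}(x)=\mathbb P(b\langle x,a\rangle\le0)$.

### 3.1 Assumptions

**Assumption 3.1** (Bounded gradient). $\mathbb E[\|\eta\|^2\mid\xi]\le R^2$ for every $\xi$.

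**Assumption 3.2** (Bounded variance). $\operatorname{Var}(\langle x,\eta\rangle\mid\xi)\le\sigma^2$ for every $\xi$ and every $\|x\|\le1$.

These are the usual conditions on the inner function [2, 3], written for (1). The first implies $\|a\|\le R$.

**Assumption 3.3** (Margin). There is $x^*$ with $\|x^*\|\le1$ and $\mathbb P(b\langle x^*,a\rangle<\gamma)\le\nu$.

The case $\nu=0$ is separable data. For classification we work in the noisy range $16\gamma\le\sigma\le R$. Define $\lambda=\sigma/\gamma$, $\kappa=R/\gamma$, and

$$K=\min\{m,\log M\},\qquad J=\min\{K,\log(1/\nu)\},\qquad \Gamma=\min\Big\{J,\ \big(J\sqrt{mK}/\lambda\big)^{1/2}\Big\},\tag{2}$$

with $\log(1/0)=\infty$. All implied constants are universal.

**Table 1.** Views per example needed for a small constant test error. The last three rows hold under the conditions of Corollary 4.3.

| Method and setting | Views $m$ |
|---|---|
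| Plug-in logistic objective, any $M$ | $\Omega(\lambda^2)$ |
| FCP and lower bound, $\nu=0$ | $\Theta(\sqrt\lambda+\lambda^2/\log^3M)$ |
| FCP and lower bound, $\nu>0$, $M\to\infty$ | $\Theta(\sqrt\lambda+\lambda/\log(1/\nu))$ |
| FCP and lower bound, $\nu=0$, $M\to\infty$ | $\Theta(\sqrt\lambda)$ |

## 4 Proposed Algorithm

### 4.1 Federated Chebyshev Perceptron (FCP)

A gradient method for (1) weights each example by $-f'$ at its clean margin. To distinguish margin $0$ from margin $\gamma$, a bounded weight must change quickly, which makes it hard to estimate. On separable data, however, the weight may be very large on misclassified examples, because each of them still points toward $x^*$. We exploit this with a Chebyshev polynomial, which grows rapidly just outside its interval.

Let $\mathsf T_\ell$ and $\mathsf U_\ell$ be the Chebyshev polynomials of the first and second kinds. For an integer $\ell\ge1$, put

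$$S(y)=2\int_y^\infty\frac{1-\cos u}{\pi u^2}\,du,\qquad q(y)=S(y)\,\mathsf U_{\ell-1}(S(y))^2.\tag{3}$$

Fix an even integer $k$ with $\ell\le k\le m/5$, a target margin $\theta\in(0,R]$, and

$$H=25^\ell,\qquad v=\frac{k}{1000\,\ell},\qquad r=\max\Big\{\gamma,\ \frac{4000\,\ell\sigma}{\sqrt{mk}}\Big\}.\tag{4}$$

For classification, $\theta=\gamma$.

Given $x$ and one example, form $5k$ disjoint blocks of $\lfloor m/(5k)\rfloor$ views, with means $\bar\eta_1,\dots,\bar\eta_{5k}$. Set

$$Y_i=\frac{b\langle x,\bar\eta_i\rangle-\theta+\gamma/2}{r},\qquad c=\operatorname{median}(Y_{k+1},\dots,Y_{5k-1}).$$

The weight of the example is

$$W=\mathbf 1\{c\le3v\}\Bigg[\sum_{j=0}^{k-1}\frac{q^{(j)}(c)}{j!}\prod_{i=1}^j(Y_i-c)+\frac{H(2\ell)^k}{k!}\prod_{i=1}^k(Y_i-c)\Bigg].\tag{5}$$

Although $W$ may be negative, the last term makes its conditional mean nonnegative.

**Algorithm 1: FCP**

1. **Initialize** $x_1=0$ and $Q=\lfloor4\kappa^2\rfloor+1$.
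2. **For** $t=1,\dots,Q$:
   - **Worker update.** Draw $\lfloor T/Q\rfloor$ fresh examples. Compute (5) at $x_t$, and send the averages of $W$ and $Wb\bar\eta_{5k}$.
   - **Server update.** Average the messages to obtain $\hat A$ and $\hat u$, respectively.
   - If $\langle x_t,\hat u\rangle-(\theta-\gamma/2)\hat A\ge-\gamma$, **return** $x_t$.
   - Otherwise, let $x_{t+1}$ be the projection of $x_t+\hat u/(2\kappa\|\hat u\|)$ onto the unit ball, with $0/0=0$.
3. **Return** $x_{Q+1}$.

Each message has $d+1$ entries. One example costs $O(md)+\operatorname{poly}(k)$ operations, counting evaluations of $S$ and of trigonometric functions as unit cost. All proofs are in the appendix.

**Theorem 4.1.** Suppose Assumptions 3.1–3.3 hold, with $T\ge5\kappa^2$, $M\ge\kappa^{12}$ and $\nu\le\kappa^{-2}$. Take $\theta=\gamma$, $k=2\lfloor K/60\rfloor$ and $\ell=\lfloor J/60\rfloor$, and return $0$ if $J<60$. Then FCP uses at most $5\kappa^2$ rounds, and in every dimension its output satisfies

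$$\mathbb E\operatorname{err}(\hat x)\le70\,e^{-\Gamma/3000}.$$

### 4.2 Lower Bound and Optimal Inner Batch Size

**Theorem 4.2.** Let $M\ge3$ and $0\le\nu\le1/3$. There are two instances in $\mathbb R^2$, each with identical workers and satisfying Assumptions 3.1–3.3, such that every learner has

$$\mathbb E\operatorname{err}(\hat h)\ge\tfrac1{50}\,e^{-72\Gamma}$$

on one of them. The learner may pool all the data, know the noise law, and output any classifier.

**Corollary 4.3.** Assume the conditions on $T,M,\nu$ in Theorem 4.1. Let $\varepsilon\le1/2500$ and $L=\log(1/\varepsilon)$, and suppose that

$$J_0:=\min\{\log M,\log(1/\nu)\}\ge6000L.$$

The least $m$ for which some learner has expected error at most $\varepsilon$ on all instances is

$$m^*=\Theta\Big(\sqrt\lambda\,L+\frac{\lambda L^2}{J_0}+\frac{\lambda^2L^4}{J_0^2\log M}\Big).$$

**Remark 4.4.** For $\nu=0$, the middle term is a weighted geometric mean of the other two, which gives the formula in the abstract. Squaring the number of examples then divides the last term by eight. At constant error, the smallest learnable margin has order $\sigma/(\sqrt m\log^{3/2}M)$ until $\log M$ reaches $m$, and order $\sigma/m^2$ afterwards.

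### 4.3 The Bias Term under Interpolation

The same algorithm controls the objective in (1).

**Theorem 4.5.** Let $T\ge5m^4$ and $M\ge m^{500}$. Consider all instances of (1) such that

- Assumptions 3.1 and 3.2 hold with $R=\sigma=1$;
- $f(z)=(\theta-z)_+^2$ for a known $\theta\in(0,1]$;
- $\min_{\|x\|\le1}F(x)=0$.

Then

$$\inf_{\hat x}\ \sup\ \mathbb EF(\hat x)=\Theta\Big(\frac1{m\,\min\{m,\log M\}^3}\Big),$$

and FCP attains this rate.

**Remark 4.6.** Here $\|\nabla F\|^2\le4F$. The upper bound therefore also applies to the squared gradient norm, for which the bias term in [3] has order $1/m$.

## 5 Comparison with the Plug-in Objective

The three algorithms of [3] are built from unbiased gradients of

$$\hat F_m(x)=\mathbb E\log\big(1+e^{-b\langle x,\bar\eta\rangle}\big)+\sum_i\psi(x_i),$$

where $\bar\eta$ is the average of $m$ views. We allow any differentiable $\psi$ that is nondecreasing on $[0,\infty)$. This includes $\psi=0$ and the regularizer used in [3].

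**Proposition 5.1.** Let $R\ge2\sigma$ and $m\le\lambda^2/1600$. There is an instance in $\mathbb R^2$ with Gaussian views, satisfying Assumptions 3.1–3.3 with $\nu=0$, on which every $x$ with $\|\nabla\hat F_m(x)\|\le\gamma/2$ has $\operatorname{err}(x)\ge1/2$.

The statement concerns the population objective, so additional workers cannot repair it.

## 6 Conclusion

We determined the inner batch size needed for federated invariant classification. It scales as $\lambda^2$ when examples are the bottleneck, as $\lambda$ when margin violations are, and as $\sqrt\lambda$ otherwise. One algorithm attains all three regimes.

**Limitation.** The results are worst-case statements for a scalar linear inner function, and FCP uses the problem parameters. The constants are large, and we make no claim of practical gains. The square-root regime needs exponentially many examples, which Theorem 4.2 shows to be unavoidable.

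## A Supplementary Material

### A.1 Basic Lemmas

**Lemma A.1.** The function $q$ in (3) is nonnegative and satisfies:

(a) $|q^{(j)}|\le H(2\ell)^j$ on $\mathbb R$ for all $j\ge0$.

(b) $yq(y)\le5$ for $y>0$.

(c) $|y|q(y)\ge\sinh^2\big(\tfrac\ell2\sqrt{\min\{|y|,1\}}\big)$ for $y\le0$.

*Proof.* The Fejér density

$$\Phi(u)=\frac{1-\cos u}{\pi u^2}=\frac1{2\pi}\int_{-1}^1(1-|\omega|)e^{i\omega u}\,d\omega$$

is even and integrates to one. It and all its derivatives are bounded by $1/(2\pi)$. Moreover, $\Phi(u)\le2/(\pi u^2)$, and $\Phi\ge11/(24\pi)\ge1/7$ on $[-1,1]$. Thus $S$ decreases from $2$ to $0$, with $S(0)=1$ and

$$\tfrac27\min\{|y|,1\}\le|S(y)-1|\le|y|/\pi,\qquad yS(y)\le4/\pi\quad(y>0).\tag{6}$$

(a) The function $S$ and all its derivatives are bounded by $2$, so Leibniz's rule gives $|(S^i)^{(j)}|\le2^ii^j$.

Give a polynomial $\sum c_iz^i$ the submultiplicative norm $\sum|c_i|2^i$. The recurrence $\mathsf U_{i+1}=2z\mathsf U_i-\mathsf U_{i-1}$ shows that $\mathsf U_i$ has norm at most $5^i$. Hence $z\mathsf U_{\ell-1}(z)^2$ has norm at most $H$. Its degree is below $2\ell$, which proves (a).

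(b) We use the identity $(1-z^2)\mathsf U_{\ell-1}(z)^2=1-\mathsf T_\ell(z)^2$. For $y>0$ it gives $yq\le yS/(1-S)$. By (6), this is at most $7/2$ for $y\le1$, and at most $14/\pi$ for $y\ge1$.

(c) For $y<0$, the same identity and (6) give

$$|y|q=\frac{|y|}{S-1}\cdot\frac S{S+1}\cdot\big(\mathsf T_\ell(S)^2-1\big)\ge\mathsf T_\ell(S)^2-1.$$

With $\tau=\min\{|y|,1\}$, we have $S\ge1+2\tau/7\ge\cosh(\sqrt\tau/2)$. Now use $\mathsf T_\ell(\cosh u)=\cosh(\ell u)$. The case $y=0$ is trivial. ∎

**Lemma A.2.** Let $c$ be the median of $4k-1$ independent variables, each with mean $y$ and variance at most $v^2$. Then $\mathbb P(|c-y|>3v)\le1/2$, and

$$\mathbb E\big[((c-y)^2+v^2)^{j/2}\big]\le(3v)^j\qquad(0\le j\le2k).$$

*Proof.* If $|c-y|>t$, at least $2k$ of the variables differ from $y$ by more than $t$. Chebyshev's inequality and a union bound over subsets give

$$\mathbb P(|c-y|>t)\le(2v/t)^{4k}.$$

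This proves the first claim. It also shows that $Z=(|c-y|/(2v))^{2k}$ has $\mathbb P(Z>u)\le u^{-2}$, so $\mathbb EZ\le2$. Therefore $\|(c-y)^2\|_{L^k}\le8v^2$. Minkowski's and Jensen's inequalities finish the proof. ∎

**Lemma A.3.** Let $\varphi$ be a polynomial and let $\beta\ge0$. Suppose $|\varphi|\le e^\alpha$ on $[-\rho,\rho]$, and $|\varphi|\le e^{\alpha+\beta}$ on the complex disc $|s|\le\rho$. Then, on that disc,

$$\log|\varphi(s)|\le\alpha+2\beta|s|/\rho.$$

*Proof.* On the upper half-disc, $\omega(s)=\frac2\pi\arg\frac{\rho+s}{\rho-s}$ is bounded and harmonic. It equals $0$ on the open diameter and $1$ on the open arc. The two-constants theorem gives $\log|\varphi|\le\alpha+\beta\omega$. Also,

$$\omega(s)=\frac2\pi\arctan\frac{2\rho\operatorname{Im}s}{\rho^2-|s|^2}\le\frac4\pi\arctan\frac{|s|}\rho\le\frac{2|s|}\rho.$$

The lower half-disc is symmetric. ∎

## B Proof of the FCP Algorithm

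### B.1 Proofs of the Intermediate Lemmas

For fixed $\|x\|\le1$, define

$$y(\xi)=\frac{b\langle x,a\rangle-\theta+\gamma/2}{r},\qquad w(\xi)=\mathbb E[W\mid\xi].$$

The next two lemmas use Assumptions 3.1 and 3.2, and allow any $0<\gamma\le R$.

**Lemma B.1.** For every $\xi$:

(a) $0\le w\le2H$ and $\mathbb E[W^2\mid\xi]\le676^k$.

(b) If $y>0$, then $yw\le6$.

(c) If $y\le0$, then $w\ge q(y)/2$.

*Proof.* Condition on $\xi$. The $Y_i$ are independent with mean $y$. Each block has at least $m/(10k)$ views, so (4) gives

$$\operatorname{Var}Y_i\le\frac{10k\sigma^2}{mr^2}\le v^2.$$

Given $c$, the $j$-th product in (5) has mean $(y-c)^j$. Since $k$ is even, Taylor's theorem and Lemma A.1(a) yield

$$\mathbb E[W\mid c]=\mathbf 1\{c\le3v\}\,(q(y)+\Delta),\qquad 0\le\Delta\le\frac{2H(2\ell)^k}{k!}\,|y-c|^k.\tag{7}$$

Using $\ell\le k$, $6\ell v=0.006k$ and $k!\ge(k/e)^k$, we get

$$\delta:=\frac{H(6\ell v)^k}{k!}\le(0.15e)^k\le2^{-k}.$$

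(a) By (7) and Lemma A.2, $0\le w\le H+2\delta\le2H$. Given $c$, the $j$-th product has second moment at most $((c-y)^2+v^2)^j$. Its $L^2$ norm is therefore at most $(3v)^j$, and

$$\|W\|_{L^2}\le H\sum_{j=0}^k\frac{(6\ell v)^j}{j!}\le25^ke^{0.006k}\le26^k.$$

(b) On the event $c\le3v$, we have $y\le3v+|y-c|$. Equation (7) and Lemmas A.1(b) and A.2 give

$$yw\le5+\mathbb E\big[(3v+|y-c|)\Delta\big]\le5+12v\delta\le6.$$

(c) If $y\le0$, Lemma A.2 gives $\mathbb P(c\le3v)\ge1/2$. Apply (7). ∎

**Lemma B.2.** Suppose some $\|x^*\|\le1$ satisfies $\mathbb P(b\langle x^*,a\rangle<\theta)\le\nu$. Assume $40\kappa H\nu\le1$ and $T\ge5\kappa^2$. With probability at least $1-10^4\kappa^6\,676^k/M$, the output of FCP satisfies

$$\mathbb E_\xi\big[|y|q(y)\mathbf 1\{y\le0\}\big]\le16,\tag{8}$$

and consequently

$$\mathbb P_\xi(y\le-\tau)\le66\,e^{-\ell\sqrt\tau}\qquad(0<\tau\le1).\tag{9}$$

*Proof.* **Estimation.** A round uses $M'=N\lfloor T/Q\rfloor\ge M/(2Q)$ independent examples, equally many from each worker. Given the past, $\hat A$ and $\hat u$ have means

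$$A=\mathbb E_\xi w,\qquad u=\mathbb E_\xi[wba],$$

because $W$ and $\bar\eta_{5k}$ are independent given $\xi$. Their mean squared errors are at most $676^k/M'$ and $R^2676^k/M'$.

Since $Q\le5\kappa^2$, Chebyshev's inequality and a union bound show that, with the stated probability, every executed round satisfies

$$|\hat A-A|\le\frac1{10\kappa},\qquad\|\hat u-u\|\le\frac\gamma{10}.$$

Assume this event. The server's test statistic is then within $\gamma/5$ of

$$G=\langle x_t,u\rangle-(\theta-\gamma/2)A=r\,\mathbb E_\xi[yw].$$

**Progress.** If the algorithm does not stop, then $G\le-0.8\gamma$. Since $0\le w\le2H$,

$$\langle x^*,u\rangle\ge\theta A-4RH\nu\ge\theta A-0.1\gamma.$$

Thus $\langle x^*-x_t,u\rangle\ge\gamma A/2+0.7\gamma$. Nonnegativity of $w$ also gives $\|u\|\le RA$. Using $\|x^*-x_t\|\le2$, we obtain

$$\langle x^*-x_t,\hat u\rangle\ge\frac{\|u\|}{2\kappa}+0.5\gamma>\frac{\|\hat u\|}{2\kappa}.$$

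Hence $\hat u\ne0$, and the projected step decreases $\|x_t-x^*\|^2$ by at least $1/(4\kappa^2)$. This quantity starts at most $1$, so the stopping test succeeds within $Q$ rounds.

**Stopping.** When the algorithm stops, $G\ge-2\gamma\ge-2r$. By Lemma B.1(b) and (c),

$$-2\le\mathbb E_\xi[yw]\le6-\tfrac12\mathbb E_\xi\big[|y|q(y)\mathbf 1\{y\le0\}\big].$$

This is (8). Finally, Lemma A.1(c) and $\sinh^2(z/2)\ge e^z/4-1/2$ give (9). ∎

### B.2 Proof of Theorem 4.1

The bound is trivial if $\Gamma<60$, so assume $J\ge\Gamma\ge60$. Then

$$J/120\le\ell\le k,\qquad K/60\le k\le K/30.$$

In particular, $5k\le m$. Since $\kappa\nu\le\sqrt\nu\le e^{-J/2}$,

$$40\kappa H\nu\le40\cdot25^{J/60}e^{-J/2}\le1.$$

Also, $\kappa^6\le M^{1/2}$ and $676^k\le M^{1/4}$. Lemma B.2 therefore applies with failure probability at most

$$10^4M^{-1/4}\le10^4e^{-\Gamma/4}\le e^{-\Gamma/3000}.$$

For $\theta=\gamma$, misclassification is the event $y\le-\tau$, where $\tau=\gamma/(2r)\le1/2$. By (4),

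$$\ell^2\tau=\min\Big\{\frac{\ell^2}2,\ \frac{\ell\sqrt{mk}}{8000\lambda}\Big\}\ge\Big(\frac\Gamma{3000}\Big)^2.$$

Adding the failure probability to (9) proves the theorem. ∎

## C Proof of the Lower Bound

For $z\in[-\sigma/2,\sigma/2]^2$, define a distribution on $\mathcal Z=\{\pm\sigma e_1,\pm\sigma e_2\}$ by

$$p_z(\pm\sigma e_i)=\frac14\pm\frac{z_i}{2\sigma}.$$

It has mean $z$. A probability measure $\pi$ on the square defines an instance as follows. Draw $z\sim\pi$ and an independent uniform sign $b$. Set $a=bz$, and let the views be $b\zeta_1,\dots,b\zeta_m$, with $\zeta_i\sim p_z$ independently. Every view has norm $\sigma$, so Assumptions 3.1 and 3.2 hold.

Observing one example is equivalent to observing $b$ and an independent sample from

$$P(\pi)=\int p_z^{\otimes m}\,d\pi(z).$$

We use the same notation for signed measures. Set

$$z_\pm(s)=(\pm2\gamma,s),\qquad x_\pm=\frac{(\pm1,1)}{\sqrt2},\qquad I=[-\sigma/2,\sigma/2],\qquad I_0=[4\gamma,\sigma/2].$$

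For $s\in I_0$, both points $z_\pm(s)$ have margin at least $\gamma$ under both $x_+$ and $x_-$. In addition, $z_+(0)$ has margin at least $\gamma$ under $x_+$, and $z_-(0)$ has margin at least $\gamma$ under $x_-$.

### C.1 Proofs of the Intermediate Lemmas

Fix either sign, and write $P_s=p_{z_\pm(s)}^{\otimes m}$.

**Lemma C.1.** For $\Psi:\mathcal Z^m\to\mathbb R$, let $\varphi(s)=\langle\Psi,P_s\rangle$. Suppose that $\|\Psi\|_\infty\le M$, that $|\varphi|\le1$ on $I_0$, and that $\nu|\varphi|\le1$ on $I$. Then $|\varphi(0)|\le e^{72\Gamma}$.

*Proof.* The function $\varphi$ is a polynomial of degree at most $m$. Put $\rho=\frac\sigma2\sqrt{K/m}\le\sigma/2$.

**Step 1: $|\varphi|\le e^{3K}$ on the complex disc $|s|\le\rho$.** For complex $s$,

$$\|p_{z_\pm(s)}\|_1=\frac12+\frac{|1+2s/\sigma|+|1-2s/\sigma|}4\le\frac12+\frac12\sqrt{1+\frac{4|s|^2}{\sigma^2}}\le1+\frac{|s|^2}{\sigma^2}.$$

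If $K=\log M$, this gives $|\varphi(s)|\le Me^{m\rho^2/\sigma^2}=e^{5K/4}$.

If $K=m$, we use Bernstein's growth bound: a polynomial of degree at most $m$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^m$ at $z\in\mathbb C$. The affine map from $[\sigma/4,\sigma/2]\subseteq I_0$ onto $[-1,1]$ sends our disc into $|z|\le7$. Hence $|\varphi|\le15^m\le e^{3K}$.

**Step 2: shrinking the disc.** On $[-\rho,\rho]$, we have $|\varphi|\le\min\{e^{3K},1/\nu\}\le e^{3J}$. Lemma A.3, with $\alpha=3J$ and $\beta=3K$, gives

$$|\varphi(s)|\le e^{9J}\qquad\text{for }|s|\le\rho':=\frac{\rho J}K=\frac{\sigma J}{2\sqrt{mK}}.$$

**Step 3: passing the endpoint of $I_0$.** Suppose $\rho'>8\gamma$. Consider the polynomial $z\mapsto\varphi(4\gamma+z^2)$ on $|z|\le\sqrt{\rho'/2}$. It is bounded by $e^{9J}$ there. For real $z$ it is bounded by $1$, because then $4\gamma+z^2\in I_0$. Lemma A.3 at $z=2i\sqrt\gamma$ gives

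$$\log|\varphi(0)|\le18J\sqrt{8\gamma/\rho'}=72\big(J\sqrt{mK}/\lambda\big)^{1/2}.$$

If $\rho'\le8\gamma$, this inequality already follows from Step 2. That step also gives $\log|\varphi(0)|\le9J$ in both cases. Together, the two bounds prove the lemma. ∎

**Lemma C.2.** Let $\epsilon_0=e^{-72\Gamma}$. For each sign there is a finitely supported signed measure $\mu^\pm$ on $z_\pm(I)$ such that

- its total variation norm is at most $2$;
- its variation outside $z_\pm(I_0)$ is at most $\nu$;
- $\|\epsilon_0P_0-P(\mu^\pm)\|_1\le1/M$.

*Proof.* In the finite-dimensional space $\mathbb R^{\mathcal Z^m}$, consider the compact convex set

$$\mathcal C=\operatorname{conv}\{\pm P_s:s\in I_0\}+\nu\operatorname{conv}\{\pm P_s:s\in I\}+\{D:\|D\|_1\le1/M\}.$$

Its support function at $\Psi$ is

$$\max_{I_0}|\varphi|+\nu\max_I|\varphi|+\|\Psi\|_\infty/M.$$

By Lemma C.1 and homogeneity, this is at least $\langle\Psi,\epsilon_0P_0\rangle$ for every $\Psi$. The separation theorem gives $\epsilon_0P_0\in\mathcal C$. The coefficients of the first two summands define $\mu^\pm$. ∎

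### C.2 Proof of Theorem 4.2

Write the Jordan decomposition $\mu^+-\mu^-=\mu_1-\mu_2$, and set

$$\pi'_+=\tfrac18\big(\epsilon_0\delta_{z_+(0)}+\mu_2\big),\qquad\pi'_-=\tfrac18\big(\epsilon_0\delta_{z_-(0)}+\mu_1\big).$$

Both measures are nonnegative and have mass at most $5/8$. Lemma C.2 gives

$$\|P(\pi'_+)-P(\pi'_-)\|_1\le\frac1{4M}.$$

In particular, their masses differ by at most $1/(4M)$. Complete them to probability measures $\pi_\pm$ by adding mass at $z_+(4\gamma)$. Then $\|P(\pi_+)-P(\pi_-)\|_1\le1/(2M)$. The two laws of all $M$ examples are therefore within total variation distance $1/4$.

Under $\pi_\pm$, the mass that violates margin $\gamma$ for $x_\pm$ is at most $2\nu/8$. Thus Assumption 3.3 holds in both instances.

Let $a_0=z_+(0)=-z_-(0)$. The example $(a_0,+1)$ has probability at least $\epsilon_0/16$ under $\pi_+$. The same is true of $(a_0,-1)$ under $\pi_-$. Consequently,

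$$\mathbb E_+\operatorname{err}(\hat h)+\mathbb E_-\operatorname{err}(\hat h)\ge\frac{\epsilon_0}{16}\Big(\mathbb P_+[\hat h(a_0)\ne1]+\mathbb P_-[\hat h(a_0)=1]\Big)\ge\frac{3\epsilon_0}{64}.$$

One of the two expected errors is at least $\epsilon_0/50$. ∎

## D Proofs of the Remaining Results

### D.1 Proof of Corollary 4.3

We have

$$J\sqrt{mK}=\min\{m,J_0\}\cdot\min\{m,\sqrt{m\log M}\}=\min\big\{m^2,\ mJ_0,\ J_0\sqrt{m\log M}\big\}.\tag{10}$$

The fourth product can be omitted because $m\sqrt{m\log M}\ge\min\{m^2,mJ_0\}$.

By Theorem 4.2, error at most $\varepsilon$ requires $\Gamma\ge(L-\log50)/72\ge L/144$. Hence (10) must be at least $\lambda L^2/144^2$.

Conversely, suppose that (10) is at least $6000^2\lambda L^2$. Then $m\ge6000L$, so $J\ge6000L$ and $\Gamma\ge6000L$. Theorem 4.1 gives error at most $70\varepsilon^2\le\varepsilon$.

Solving the three resulting inequalities for $m$ proves both bounds. ∎

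### D.2 Proof of Theorem 4.5

**Lower bound.** Apply Theorem 4.2 with $\nu=0$ and $\theta=\gamma=1/(16K\sqrt{mK})$. Both instances have minimum objective value zero, and $\Gamma\le1/4$. Since $F(x)\ge\gamma^2\operatorname{err}(x)$, one of them forces

$$\mathbb EF(\hat x)\ge\gamma^2e^{-18}/50=\Omega\big(1/(mK^3)\big).$$

**Upper bound.** On the unit ball, the loss is at most $4$. If $K<60$, then $M\ge m^{500}$ forces $m<60$, and any point of the ball suffices. Otherwise choose

$$\ell=\lfloor K/60\rfloor,\qquad k=2\ell,\qquad\gamma=\frac{4000}{\ell\sqrt{mk}}.$$

Then $r=\ell^2\gamma$ and $\gamma^2=\Theta(1/(mK^3))$. If $\gamma>1$, any point again suffices, so assume $\gamma\le1$.

We have $\kappa=1/\gamma\le m^2$, and interpolation gives margin $\theta$ with $\nu=0$. Lemma B.2 applies, with failure probability at most $10^4m^{12}M^{-3/4}=O(m^{-4})$.

On its success event, (8), Lemma A.1(c) and $\sinh^2z\ge z^4/3$ imply

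$$\mathbb E_\xi\big[y^2\mathbf 1\{-1\le y\le0\}\big]\le768/\ell^4.$$

By (9), $\mathbb P_\xi(y<-1)\le66e^{-\ell}$. Since $\theta-b\langle\hat x,a\rangle=\gamma/2-ry$,

$$F(\hat x)\le\frac{\gamma^2}2+\frac{1536\,r^2}{\ell^4}+264\,e^{-\ell}=O(\gamma^2+e^{-\ell}).$$

Finally, $e^{-\ell}\le\max\{e^{-m/120},M^{-1/120}\}=O(m^{-4})$, and $m^{-4}\le1/(mK^3)$. ∎

### D.3 Proof of Proposition 5.1

Let $z$ be uniform on $z_1=(2\gamma,0)$ and $z_2=(-6\gamma,8\gamma)$. Let $b$ be an independent uniform sign, let $a=bz$, and let $\eta\sim\mathcal N(a,\sigma^2I_2)$. Both points have margin $\sqrt2\gamma$ under $(1,1)/\sqrt2$, and $\mathbb E[\|\eta\|^2\mid\xi]\le3\sigma^2$. Thus the assumptions hold.

Put $s=\sigma/\sqrt m\ge40\gamma$ and $\chi(u)=1/(1+e^u)$. For a standard Gaussian $Z$, define

$$\chi_i=\mathbb E\,\chi(\langle x,z_i+sZ\rangle).$$

By symmetry, $\mathbb E\chi(\langle x,sZ\rangle)=1/2$. The total variation distance between $\mathcal N(z_i,s^2I_2)$ and $\mathcal N(0,s^2I_2)$ is at most $\|z_i\|/(s\sqrt{2\pi})\le0.1$. Hence $\chi_i\in[0.4,0.6]$.

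Gaussian integration by parts gives

$$\partial_1\hat F_m(x)=\gamma(3\chi_2-\chi_1)-\frac{s^2x_1}2\sum_{i=1}^2\mathbb E\,\chi'(\langle x,z_i+sZ\rangle)+\psi'(x_1).$$

Since $\chi'<0$, this is at least $0.6\gamma$ whenever $x_1>0$. Therefore $\|\nabla\hat F_m(x)\|\le\gamma/2$ forces $x_1\le0$. Such an $x$ misclassifies every example with $z=z_1$, so $\operatorname{err}(x)\ge1/2$. ∎
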